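# Optimal Online Tuning of Bandit Policies for Heavy Tail Rewards

Claude

*Autonomous unpublished manuscript*

***Abstract*— Policies for stochastic multiarmed bandits (MABs) with heavy-tailed rewards typically need either a bound $\nu_p$ on the $p$th moment or a scale hyperparameter that stands in for it. The hyperparameter is usually chosen by grid search on a simulator that knows the true means. We determine what tuning costs without a simulator. A learner faces $m$ arbitrary bandit tasks of $T$ rounds each and competes with the best of $N$ candidate policies in hindsight, whose total regret is $L_\star$. First, we show that a method that devotes each task to one candidate can suffer regret $\Omega(T\sqrt{Nm})$ even when $L_\star=0$. Second, we propose split-run tuning (SRT), which occasionally divides a task between two candidates. Its regret is at most $(1+\varepsilon)L_\star+O(NT(\ln m+\varepsilon^{-2}))$ plus an explicit noise term, and it needs neither $p$ nor $\nu_p$. Third, we prove matching lower bounds for arbitrary learners, which determine the optimal cost of tuning on noiseless tasks up to a universal constant. Finally, we show that $(T/K)^{1-1/p}$ tasks are necessary, and up to logarithmic factors sufficient, to recover the minimax regret of $K$-armed heavy-tailed bandits with both moment parameters unknown.**

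***Index Terms*— Heavy-tailed noise, hyperparameter tuning, model selection, multiarmed bandits (MABs), regret analysis.**

## I. Introduction

In a stochastic MAB, an agent pulls one of $K$ arms in each of $T$ rounds and tries to earn nearly as much as the best arm. If the rewards have $p$th moment at most $\nu_p$, with $1<p\le2$, the minimax regret is of order $\nu_p^{1/p}K^{1-1/p}T^{1/p}$ [2], [3]. The policies of [2] and [3] take $\nu_p$ as an input.

Lee and Lim [1] sought to remove this input. Their policies, MR-UCB and MR-APE, replace it with a scale $c$. In their experiments the regret is a valley-shaped function of $c$, the reported results come from a grid search, and the choice of $c$ is identified as a practical difficulty. Later work showed that the difficulty is intrinsic: within a single run, no policy attains the known-moment rate for all $\nu_p$ [4], [5].

This raises a question that the experiments of [1] leave open. A bandit policy is usually deployed many times. Can a learner match the policy that grid search would select, while paying for every trial that it makes?

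The obstacle is that regret is not observed. A policy that explores too little and settles on the wrong arm looks like a good policy on a task with low rewards. The total reward varies between tasks by order $T$, whereas two reasonable candidates may differ by only $\sqrt T$ or $\ln T$.

We overcome this obstacle with an identity. Up to a term common to all candidates, the regret of a candidate is the sum of two expected reward differences. Each can be observed within one task, and each is small when the regrets are small. Write $\ln_+x:=\max(\ln x,1)$. Our contributions are as follows.

1) We show that tuning by whole runs, which includes grid search and bandit-over-bandit methods, wastes the equivalent of $\Omega(\sqrt{Nm})$ runs (Theorem 1).

2) We propose SRT and prove an oracle inequality for arbitrary candidates and arbitrary task sequences (Theorem 3). The benchmark is the actual regret of the best candidate, and not an upper bound on it. Apart from the noise term, SRT wastes $O(N\ln_+m)$ runs at any fixed $\varepsilon$.

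3) We prove that on noiseless tasks the optimal overhead above $(1+\varepsilon)L_\star$ is
$$\Theta\Big(T\min\big\{m,\ \sqrt{Nm},\ N\ln_+(m/N)+N/\varepsilon^2\big\}\Big)$$
(Theorem 4). Both the logarithm and the exponent of $\varepsilon$ are necessary.

4) We determine, up to logarithms, how many tasks remove the price of not knowing $p$ and $\nu_p$ (Theorem 5).

## II. Background

### A. Tuning Over a Sequence of Tasks

There are $m$ tasks, played in order, each with $K\ge2$ arms and $T\ge2$ rounds. In task $i$, each pull of arm $a$ returns an independent copy of a reward $\mathbf R_{i,a}$ with mean $r_{i,a}\in[0,1]$. The tasks are fixed in advance and need not be related. The gap of an arm is $r_{i,\star}-r_{i,a}$, where $r_{i,\star}:=\max_ar_{i,a}$. For $p\in(1,2]$, define
$$\nu_{p,i}:=\max_a\mathbb E|\mathbf R_{i,a}-r_{i,a}|^p,\qquad \bar\nu_p:=\frac1m\sum_{i=1}^m\nu_{p,i}.$$
A task is *noiseless* if every arm always pays its mean.

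The *candidates* $\pi_1,\dots,\pi_N$, with $N\ge2$, are arbitrary, possibly randomized, policies for one task. An example is MR-UCB with $N$ values of $c$. Let $\ell_{i,j}\in[0,T]$ be the expected regret of $\pi_j$ on task $i$, and let
$$L_j:=\sum_{i=1}^m\ell_{i,j},\qquad L_\star:=\min_jL_j .$$

A *learner* knows $K$, $T$, $m$, and the candidates. It may pull any arm, and it observes only the rewards of its pulls. Its regret $\mathcal R$ is the expected sum of the gaps of its $mT$ pulls. It has *overhead* $A$ at slack $\varepsilon$ on a set of task sequences if each of them satisfies
$$\mathcal R\le(1+\varepsilon)L_\star+A. \tag{1}$$
Let $A^\star(\varepsilon,N,m,T)$ be the infimum of the numbers $A$ such that, for every $K$ and every list of $N$ candidates, some learner has overhead $A$ on all noiseless sequences.

### B. Existing Approaches

For a single heavy-tailed task, Ashutosh *et al.* [6] and Genalti *et al.* [4] proved that unknown moments have a price. Genalti and Metelli [5] characterized the resulting trade-off, and Hadiji and Stoltz [7] treated an unknown range. Do and Nguyen [8] identified conditions on the optimal arm under which the price disappears. We impose no such condition.

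Model selection within one run [9], [10] applies to general candidates, but it cannot in general match the best of them within a constant factor [11].

Across tasks, Hsu *et al.* [12] tune on sampled problem instances. Jedor *et al.* [13] treat each candidate as an arm of an outer bandit, following Cheung *et al.* [14]. Sharma and Suggala [15] handle continuous hyperparameters using offline data from i.i.d. tasks, with a number of tasks quadratic in the inverse accuracy. Khodak *et al.* [16] tune mirror descent across tasks by optimizing its regret upper bound.

If the regret of every run were revealed, the log-barrier method of Foster *et al.* [17] would give overhead $O(NT\varepsilon^{-1}\ln_+m)$. To our knowledge, no overhead logarithmic in $m$ was known when only rewards are observed. Table I summarizes the comparison.

**TABLE I. Cost of tuning on noiseless tasks ($m\ge N$)**

| Method | Feedback | Overhead | Tasks until the overhead per task is $R$ (fixed $\varepsilon$) |
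|---|---|---|---|
| Whole-run tuning [13], [18] | Rewards | $\Theta(T\sqrt{Nm})$ | $N(T/R)^2$ |
| Log-barrier [17] | True regret | $O(NT\varepsilon^{-1}\ln_+m)$ | $\tilde O(NT/R)$ |
| SRT (this work) | Rewards | $O(NT(\ln_+(m/N)+\varepsilon^{-2}))$ | $N(T/R)\ln_+(T/R)$ |

## III. Limits of Tuning

### A. Sub-Optimality of Whole-Run Tuning

A *whole-run tuner* selects one candidate before each task and follows it for all $T$ rounds. The selection may depend on everything observed earlier.

*Theorem 1:* Let $m\ge N$. There are $N$ candidates on $K=N$ arms such that every whole-run tuner has $\mathcal R\ge T\sqrt{Nm}/24$ on some noiseless sequence with $L_\star=0$.

The proof is in Appendix A. It hides the advantage of the best candidate behind a reward fluctuation shared by all arms, an idea of Gerchinovitz and Lattimore [19]. Since $L_\star=0$, allowing a multiplicative factor does not help such a tuner.

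### B. Lower Bounds for Arbitrary Learners

The next bounds apply to every learner, including those that never run a candidate.

*Theorem 2:* There is a universal constant $c_0>0$ such that the following hold.

(a) If $0<\varepsilon\le1$ and $T\ge48$, then $A^\star\ge c_0T\min\{m,\ N\ln_+(m/N)\}$.

(b) If $0<\varepsilon\le2^{-9}$, $T\ge2/\varepsilon$, and $m\ge N/\varepsilon^4$, then $A^\star\ge c_0NT/\varepsilon^2$.

The proof is in Appendix B. Part (a) holds because a learner cannot tell that its favorite candidate has stopped being good. It must retry every other candidate each time the number of tasks doubles. In part (b), comparing two candidates on one task means paying for the exploration of both. Thus information is costly even among equally good candidates.

## IV. Optimal Tuning Strategy for Heavy-Tailed Rewards

### A. Split-Run Tuning

Let $H:=\lfloor T/2\rfloor$ and $\kappa:=T/H\in[2,3]$. Let $h_{i,j}$ be the expected regret of $\pi_j$ in its first $H$ rounds on task $i$. Gaps are nonnegative, so $h_{i,j}\le\ell_{i,j}$. SRT plays each task in one of two ways.

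- *Whole run.* Run $\pi_j$ for $T$ rounds. Let $G$ be the total reward and $G^\circ$ the reward of the first $H$ rounds. Record $U:=\kappa G^\circ-G$.
- *Split run.* Run $\pi_j$ for $H$ rounds, earning $G^\circ$. Then run a fresh copy of a partner $\pi_k$ for the remaining rounds, and let $G'$ be the reward of its first $H$ rounds. Record $W:=\kappa(G'-G^\circ)$.

The unknown value $r_{i,\star}$ cancels in both statistics. If the partner is drawn from a distribution $w$, then
$$\mathbb E U+\mathbb EW=(\ell_{i,j}-\kappa h_{i,j})+\kappa\big(h_{i,j}-\langle w,h_i\rangle\big)=\ell_{i,j}-\kappa\langle w,h_i\rangle. \tag{2}$$
The last term does not depend on $j$, so it does not affect comparisons between candidates.

We feed these statistics to mirror descent. For $x>0$, define
$$s(x):=\frac12\Big(1+\frac{9\sqrt{Nx}}{\varepsilon^2}\Big)^{-1/2},\qquad \psi(x):=-192B\Big(\ln x+\frac{36\sqrt{Nx}}{\varepsilon^2}\Big),$$
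where $B\ge T$. Direct differentiation gives
$$\psi''(x)=\frac{48B}{x^2s(x)^2}. \tag{3}$$
Let $D$ be the Bregman divergence of $\Psi(x):=\sum_j\psi(x_j)$. Let $[y]$ denote $y$ clipped to the interval $[-2B,2B]$.

**Algorithm 1: Split-Run Tuning (SRT)**

*Input:* candidates, $\varepsilon\in(0,1]$, and $B\ge T$. The defaults are $\varepsilon=1$ and $B=T$.

Set $x_1:=(1/N,\dots,1/N)$. For $i=1,\dots,m$:

1. Set $s_{i,j}:=s(x_{i,j})$. Let $w_i$ be the probability vector proportional to $\big(x_{i,j}(1-s_{i,j})\big)_j$.
2. Draw $J\sim w_i$, and set $z_{i,j}:=0$ for $j\ne J$.
3. With probability $s_{i,J}$, make a split run of $\pi_J$ with an independent partner drawn from $w_i$, and set $z_{i,J}:=[W]/(w_{i,J}s_{i,J})$.
4. Otherwise, make a whole run of $\pi_J$, and set $z_{i,J}:=[U]/(w_{i,J}(1-s_{i,J}))$.
5. Let $x_{i+1}$ minimize $\langle z_i,x\rangle+D(x,x_i)$ over probability vectors $x$.

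Two ingredients have precedents. Thune and Seldin [20] estimate loss differences in a model that grants a second observation for free. Regularizers combining the log-barrier with the Tsallis entropy appear in Pogodin and Lattimore [21]. Here no extra observation is available, and the second candidate uses up rounds and incurs regret. The identity (2), the split probability $s$, and the reweighting in step 1 address this.

### B. Theoretical Analysis

Let $\mathbb E_i$ denote expectation given the history before task $i$. Fix $p\in(1,2]$ with $\bar\nu_p<\infty$, and write
$$\bar\ell_i:=\langle w_i,\ell_i\rangle,\qquad e_i:=18T\nu_{p,i}/B^{p-1}.$$
The proofs for this section are in Appendix C.

*1) Oracle Inequality:* The first lemma bounds the second moment of the estimate in terms of regrets, although no regret is observed.

*Lemma 1:* For all $i$ and $j$,
$$\big|\mathbb E_iz_{i,j}-\ell_{i,j}+\kappa\langle w_i,h_i\rangle\big|\le2e_i,\qquad \mathbb E_iz_{i,j}^2\le\frac{24B(\ell_{i,j}+\bar\ell_i+e_i)}{x_{i,j}s_{i,j}}.$$

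The second lemma is a pathwise bound for the update.

*Lemma 2:* For every probability vector $u$ with positive entries,
$$\sum_{i=1}^m\langle z_i,x_i-u\rangle\le D(u,x_1)+\sum_{i=1}^m\sum_{j=1}^N\frac{(x_{i,j}s_{i,j}z_{i,j})^2}{24B}.$$

Together, the lemmas produce an error term $x_{i,j}s_{i,j}\ell_{i,j}$ for each candidate. Step 1 reduces the weight of that candidate by $x_{i,j}s_{i,j}$, which cancels this term. This cancellation is why the logarithm below is not multiplied by $1/\varepsilon$.

*Theorem 3:* For all candidates, all task sequences, and all $p\in(1,2]$ simultaneously, SRT satisfies
$$\mathcal R\le(1+\varepsilon)L_\star+400NB\Big(\ln_+\frac mN+\frac{36}{\varepsilon^2}\Big)+\frac{180\,mT\,\bar\nu_p}{B^{p-1}}. \tag{4}$$
The same bound holds for $\sum_i\mathbb E\bar\ell_i$.

With $B=T$ and finite variances, the noise term is $180\bar\nu_2$ per task, whatever the horizon. With $B=T+\sqrt{mT/N}$, the whole overhead is $o(m)$ whenever $\bar\nu_p$ stays bounded for some $p>1$. Neither choice uses a moment parameter.

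Some noise term is unavoidable. If the candidates are constant arms and one task is repeated, then $L_\star=0$ and the learner faces an $N$-armed bandit with horizon $mT$. The lower bound of [2] is then of order $N^{1-1/p}(\bar\nu_pmT)^{1/p}$, provided that this is at most a small multiple of $mT$. For $\varepsilon=1$ and $B=\max\{T,(\bar\nu_pmT/N)^{1/p}\}$, the overhead in (4) is at most the sum of this quantity and $NT$, times $O(\ln_+(m/N))$.

*2) Optimality:* Theorems 2 and 3 determine the cost of tuning for every number of tasks.

*Theorem 4:* For all $N\ge2$, $m\ge1$, $0<\varepsilon\le1$, and $T\ge48/\varepsilon$,
$$A^\star(\varepsilon,N,m,T)=\Theta\Big(T\min\Big\{m,\ \sqrt{Nm},\ N\ln_+\frac mN+\frac N{\varepsilon^2}\Big\}\Big),$$
with universal constants.

By comparison with [17], not observing the regret changes the dependence on the slack from $1/\varepsilon$ to $1/\varepsilon^2$.

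*3) Scope:* The proof of Theorem 3 uses three properties of a task. A candidate can be restarted within it, the conditional mean reward of every round lies in $[r_{i,\star}-1,r_{i,\star}]$, and the noise has a bounded $p$th moment. The theorem therefore also covers linear bandits, contextual bandits with i.i.d. contexts, and episodic reinforcement learning, when these properties hold. In the last two cases, a pull is a decision rule and an episode's policy, respectively.

## V. Consequences for Hyperparameter Selection

### A. Transfer to a New Task

Suppose that the tasks are i.i.d., and let $R_\star$ be the least expected regret of a candidate on a random task. After running SRT with $B=T$, draw $i$ uniformly and then draw a candidate from $w_i$. Since $w_i$ is independent of task $i$ and $\mathbb EL_\star\le mR_\star$, Theorem 3 bounds the expected regret of this candidate on a new task by
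$$(1+\varepsilon)R_\star+O\Big(\frac{NT}{m}\Big(\ln_+\frac mN+\frac1{\varepsilon^2}\Big)+T^{2-p}\,\mathbb E\nu_{p,1}\Big).$$
For fixed $\varepsilon$, the term that depends on $m$ decays as $(\ln m)/m$ instead of $1/\sqrt m$.

### B. Width of the Plateau

Lee and Lim [1] observe that a wide range of good values of $c$ makes tuning easier. Theorem 3 quantifies this for any hyperparameter space. Suppose that a random configuration has total regret at most $L$ with probability at least $\phi$. Draw $N=\lceil2\phi^{-1}\ln_+m\rceil$ independent configurations as candidates. All of them exceed $L$ with probability at most $1/m$. Hence the expected regret of SRT is at most $T$ plus the right-hand side of (4), with $L$ in place of $L_\star$.

### C. Number of Tasks Needed to Remove the Moment Parameters

We use the following result of Wei and Srivastava [3]. Let $T\ge K$, and suppose that $\mathbb E|\mathbf R_a|^p\le\sigma^p$ for all arms. Then robust MOSS with inputs $(p,\sigma)$ has regret at most
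$$C_p\,\sigma K^{1-1/p}T^{1/p}, \tag{5}$$
where $C_p$ is explicit and continuous in $p\in(1,2]$.

We rely on (5) rather than [1, Theorem 5], because the step from (72) to (73) in [1] evaluates an integral of order $u^{-2p/(p-1)}$ as $u^{-p/(p-1)}$. Theorem 3 applies to MR-UCB and MR-APE regardless.

Let $\mathcal S(p,\nu)$ be the set of task sequences with means in $[0,1]$ and $\mathbb E|\mathbf R_{i,a}|^p\le\nu$ for all $i$ and $a$.

*Theorem 5:* Let $T\ge K$.

(a) Fix $p_0\in(1,2]$. One learner satisfies, for all $p\in[p_0,2]$, all $\nu\ge1$, and all sequences in $\mathcal S(p,\nu)$,
$$\frac{\mathcal R}{m}\le C(p_0)\,\nu^{1/p}K^{1-1/p}T^{1/p}+O\Big(\frac{T\ln_+^2T\,\ln_+m}{m}\Big).$$
It thus attains the known-moment minimax rate once $m\ge(T/K)^{1-1/p}\ln_+^3T$.

(b) Fix $p\in(1,2]$ and $\Gamma\ge1$. If a learner satisfies $\mathcal R/m\le\Gamma\nu^{1/p}K^{1-1/p}T^{1/p}$ on $\mathcal S(p,\nu)$ for every $\nu\ge1$, then
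$$m\ge(8\Gamma)^{-\frac{2p-1}{p-1}}(T/K)^{1-1/p}.$$

The proof is in Appendix D. Part (b) uses the hidden-atom argument familiar from [4], [5], and [7].

## VI. Conclusion

Splitting an occasional task between two candidates reduces the cost of tuning from $\sqrt{Nm}$ runs to $N(\ln_+(m/N)+\varepsilon^{-2})$ runs, at slack $\varepsilon$. This holds for arbitrary policies and unrelated tasks, with an explicit additional term for heavy-tailed noise of unknown order and scale. On noiseless tasks with $m\ge N$, the smaller of these two costs is optimal up to a constant.

The lower bounds of Theorem 2 are worst cases over candidate lists and use up to $NT$ arms, so structured families may be cheaper to tune. The two sides of Theorem 5 differ by a factor $\ln_+^3T$. We have not optimized constants or run experiments.

## Appendix A: Proof of Theorem 1

We use the standard bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ for the Bernoulli divergence, together with the following lemma.

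*Lemma 3:* Let $Y_1,\dots,Y_N\ge0$ satisfy $\sum_jY_j\le1$. Let $P_0,\dots,P_N$ be laws with $\sum_{j\ge1}\mathrm{KL}(P_0\|P_j)\le N/8$. Then $\mathbb E_{P_j}Y_j\le3/4$ for some $j\ge1$.

*Proof:* By Pinsker's and Jensen's inequalities,
$$\frac1N\sum_j\mathbb E_{P_j}Y_j\le\frac1N+\Big(\frac1{2N}\sum_j\mathrm{KL}(P_0\|P_j)\Big)^{1/2}\le\frac34.\qquad\square$$

*Proof of Theorem 1:* Let $\pi_j$ always pull arm $j$, and set $\rho:=\sqrt{N/m}/6\le1/6$. Under $P_j$, draw the noiseless tasks independently as follows. With probability $1/2$, all arms pay $1$. With probability $\rho$, arm $j$ pays $1$ and the others pay $0$. Otherwise, all arms pay $0$. Then $L_j=0$ for every realization. Define $P_0$ in the same way with $\rho=0$.

Under $P_j$, a whole run of $\pi_k$ reveals one Bernoulli variable with mean $1/2+\rho\,\mathbb I[k=j]$. Let $Y_j$ be the fraction of tasks given to $\pi_j$. The chain rule for the observed history gives
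$$\sum_j\mathrm{KL}(P_0\|P_j)=m\,\mathrm{kl}(1/2,1/2+\rho)\le\tfrac92m\rho^2=N/8.$$
By Lemma 3, for some $j$ the average regret under $P_j$ is $mT\rho(1-\mathbb E_{P_j}Y_j)\ge T\sqrt{Nm}/24$. Some realization of the tasks has at least this regret. □

## Appendix B: Proofs for Theorem 2

Call a task *flat* if all arms pay $0$. Every policy has zero regret on a flat task.

### Proof of part (a)

Let $g:=\lfloor T/48\rfloor\ge T/96$. There is one safe arm, and there are $N-1$ groups of $g$ arms each. In a *dull* task, the safe arm pays $1/2$ and all other arms pay $0$. A *$j$-marked* task is the same, except that one uniformly random arm of group $j$ pays $1$.

Candidate $\pi_N$ always pulls the safe arm. For $j<N$, candidate $\pi_j$ scans group $j$ and stays with an arm that pays $1$. If it finds none, it moves to the safe arm. Its regret is at most $g$ on dull tasks and on $j$-marked tasks.

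Suppose that a learner satisfies $\mathcal R\le2L_\star+A$ on all noiseless sequences. Call its play on the all-dull sequence the *reference run*. Let $n_j(I)$ be the expected number of pulls of group $j$ in this run during a set $I$ of tasks. Since $L_\star=0$ on this sequence,
$$\sum_{j<N}n_j(\{1,\dots,m\})\le2A. \tag{6}$$

Let $I$ be an interval of $d$ tasks ending at task $t$. We claim that
$$dT/4>2tg+A\quad\Longrightarrow\quad n_j(I)\ge g/2\ \text{ for all }j<N. \tag{7}$$

To prove this, make the tasks dull before $I$, $j$-marked in $I$, and flat afterward. Then $L_j\le tg$. Give the learner the same random seed as in the reference run. The marks are independent of that run, so it pulls a marked arm with probability at most $n_j(I)/g$. If it pulls none, the two runs agree through task $t$, and each round in $I$ has gap at least $1/2$. Therefore $(1-n_j(I)/g)\,dT/2\le2tg+A$, which proves (7).

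First apply (7) to $I=\{1,\dots,m\}$. Since $2mg\le mT/24$, its hypothesis holds if $A<mT/5$. With (6), this gives
$$A\ge\min\{mT/5,\ (N-1)g/4\}.$$
This proves (a) when $y:=m/N\le10^5$.

Now let $y>10^5$. If $A\ge NT\sqrt y$, we are done. Otherwise, $M_0:=\lfloor6A/T\rfloor+1\le7N\sqrt y$. For every integer $M\ge M_0$ with $2M\le m$, the interval $\{M+1,\dots,2M\}$ satisfies the hypothesis of (7), because $4Mg\le MT/12$ and $A<MT/6$.

We have $m/M_0\ge\sqrt y/7\ge2y^{1/4}$. Taking $M=M_0,2M_0,\dots$ therefore gives at least $\frac14\log_2y$ disjoint intervals. By (6), $2A\ge(N-1)(g/8)\log_2y$. □

### Proof of part (b)

Set
$$\theta:=\frac1{\varepsilon T}\le\frac12,\qquad\rho:=\frac\varepsilon4,\qquad\lambda:=256\varepsilon\le\frac12,\qquad m_0:=\Big\lfloor\frac{N}{2^{24}\varepsilon^4}\Big\rfloor .$$
Then $2^{-25}N\varepsilon^{-4}\le m_0\le m$. We show that no learner has overhead $A\le\varepsilon^2m_0T$.

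*Step 1: Construction.* There are $N$ groups of $T$ arms each. The first $m_0$ tasks are drawn independently, and the others are flat. Given parameters $\rho_1,\dots,\rho_N$, one task is drawn as follows.

- Draw $b$ uniformly from $\{1/2,1\}$.
- If $b=1/2$, set every level $v_k$ to $1/2$. If $b=1$, independently set $v_k=1/2$ with probability $\rho_k$, and $v_k=1$ otherwise.
- Independently make each arm *live* with probability $\theta$. A live arm of group $k$ always pays $v_k$. The other arms are *dead* and pay $0$.

Under $P_0$, every $\rho_k$ equals $\rho$. Under $P_j$, we change $\rho_j$ to $(1-\lambda)\rho$. Candidate $\pi_j$ scans group $j$ and stays with the first live arm.

Define the *cost* of playing one of these tasks as $Tb$ minus the total reward. It exceeds the regret by a nonnegative amount that is the same for all policies. Thus (1) implies, for the expected total costs on the first $m_0$ tasks under any of the laws above,
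$$\mathrm{Cost}(\text{learner})-\mathrm{Cost}(\pi_j)\le\varepsilon\,\mathrm{Cost}(\pi_j)+A. \tag{8}$$

*Step 2: The cost of one task.* Let $\tau\le T$ be the number of rounds before the learner's first live pull, and let $J$ be the group of that pull. If there is no live pull, then $\tau=T$ and $J$ is arbitrary. Let $Q$ be the number of groups other than $J$ in which it pulls a live arm. Let $Z$ be the number of dead pulls after the first live pull.

Every round has nonnegative cost, and a dead pull costs $b=(b-v_J)+v_J$, where $v_J\ge1/2$. Hence the cost is at least
$$\tau b+(T-\tau)(b-v_J)\,\mathbb I[Q=0]+Z/2. \tag{9}$$

Given the past, a previously unpulled arm is live with probability $\theta$. Applying this to the pulls after the first live one gives
$$\mathbb EZ\ge\frac{1-\theta}{\theta}\,\mathbb EQ\ge\frac{\varepsilon T}{2}\,\mathbb EQ .$$

Let $\mathcal G$ be generated by the earlier tasks, the learner's seed, and the set of live arms. The pair $(\tau,J)$ is $\mathcal G$-measurable, and $(b,v)$ is independent of $\mathcal G$. The event $\{Q>0\}$ is determined by $\mathcal G$ and $v_J$, because the learner sees no other level before it occurs. Moreover,
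$$\mathbb E[b-v_J\mid\mathcal G]=\frac{\rho_J}4,\qquad\mathbb E[b-v_J\mid\mathcal G,v_J]\le\frac{\rho_J}{2(1+\rho_J)}\le\frac\rho2 .$$
Removing the indicator in (9) therefore increases the expectation by at most $T\rho\,\mathbb EQ/2=\varepsilon T\,\mathbb EQ/8$.

Define the increasing function $f(t):=3t/4+(T-t)\rho/4$, and let $y_j:=(1-\tau/T)\,\mathbb I[J=j]$. Let $\tau^\circ$ be the value of $\tau$ for a candidate. For $t\le T$,
$$\mathbb P(\tau\ge t)\ge(1-\theta)^t=\mathbb P(\tau^\circ\ge t),$$
so $\mathbb Ef(\tau)\ge\mathbb Ef(\tau^\circ)$. Under $P_j$, the learner's expected cost is consequently at least
$$\mathbb Ef(\tau^\circ)-\frac{\lambda\rho T}{4}\,\mathbb Ey_j+\frac{\varepsilon T}{8}\,\mathbb EQ. \tag{10}$$
The expected cost of $\pi_j$ equals
$$\mathbb Ef(\tau^\circ)-\frac{\lambda\rho T}{4}\Big(1-\frac{\mathbb E\tau^\circ}{T}\Big). \tag{11}$$
Under $P_0$, both formulas hold with $\lambda$ replaced by $0$. Also $\mathbb E\tau^\circ\le1/\theta=\varepsilon T$, so (11) is at most $\varepsilon T$.

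*Step 3: What a small overhead implies.* Suppose that $A\le\varepsilon^2m_0T$. The right-hand side of (8) is then at most $2\varepsilon^2m_0T$ under $P_0$ and under $P_j$. Let $Q_{\rm tot}$ be the sum of $Q$, and let $Y_j$ be the average of $y_j$, over the $m_0$ tasks. Comparing (10) with (11) gives
$$\mathbb E_{P_0}Q_{\rm tot}\le16\varepsilon m_0,\qquad \mathbb E_{P_j}Y_j\ge1-\varepsilon-\frac{32\varepsilon}{\lambda}>\frac34\quad\text{for all }j. \tag{12}$$

*Step 4: Information.* Enlarge the observed history by recording $b$ just before the level of a second group is first seen in a task. Given the past, whether a pulled arm is live has the same law under every hypothesis. Only three kinds of observation contribute to the chain rule, and each contributes to $\mathrm{KL}(P_0\|P_j)$ for just one $j$.

- The first level $v_J$ equals $1$ with probability $(1-\rho_J)/2$. It contributes at most $2\lambda^2\rho^2$.
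- Given $v_J$, the value $b$ is either determined or equals $1$ with probability $\rho_J/(1+\rho_J)$. It contributes at most $2\lambda^2\rho$.
- Given $b$, each later level $v_k$ is either determined or equals $1/2$ with probability $\rho_k$. It contributes at most $4\lambda^2\rho$.

These bounds follow from the inequality for $\mathrm{kl}$ in Appendix A and from $(1-\lambda)\rho\ge\rho/2$. Each of the last two kinds occurs at most $Q$ times in a task. By (12),
$$\sum_j\mathrm{KL}(P_0\|P_j)\le2\lambda^2\rho^2m_0+6\lambda^2\rho\cdot16\varepsilon m_0\le25\lambda^2\varepsilon^2m_0\le2^{21}\varepsilon^4m_0\le\frac N8 .$$
Since $\sum_jY_j\le1$, Lemma 3 contradicts (12). Hence $A>\varepsilon^2m_0T\ge2^{-25}NT/\varepsilon^2$. □

## Appendix C: Proofs for Theorems 3 and 4

Since $s\le1/2$ and the normalizing sum in step 1 is at most $1$, we have $w_{i,j}\ge x_{i,j}/2$ and $1-s_{i,j}\ge s_{i,j}$.

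*Proof of Lemma 1:* Condition on the history and on $J=j$, and omit the index $i$.

In a whole run, let $F$ be the sum of the gaps of all pulls, and let $F^\circ$ be this sum over the first $H$ pulls. Then $U=\bar U+\xi$, where $\bar U:=F-\kappa F^\circ$ and $\xi$ is a weighted sum of reward noises. We have $|\bar U|\le\min\{T,3F\}$, so $\mathbb E\bar U^2\le3T\ell_j$.

In a split run, let $F'$ be the sum of the gaps of the partner's first $H$ pulls. Then $W=\bar W+\xi$, where $\bar W:=\kappa(F^\circ-F')$. We have $|\bar W|\le\min\{T,3(F^\circ+F')\}$, so $\mathbb E\bar W^2\le3T(\ell_j+\bar\ell)$.

In both cases, $\xi$ is a sum of at most $T$ martingale differences. Each is a reward noise multiplied by a fixed number of absolute value at most $3$. The von Bahr–Esseen inequality [22] states that $\mathbb E|\sum_td_t|^p\le2\sum_t\mathbb E|d_t|^p$ for martingale differences $d_t$ and $1\le p\le2$. It gives
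$$\mathbb E|\xi|^p\le18T\nu_{p,i}=eB^{p-1}.$$

Let $Y=\bar Y+\xi$ stand for either statistic. Since $|\bar Y|\le B$,
$$\big|[Y]-Y\big|\le|\xi|\,\mathbb I[|\xi|>B]\le B^{1-p}|\xi|^p,$$
$$[Y]^2\le2\bar Y^2+2\min\{|\xi|,2B\}^2\le2\bar Y^2+4B^{2-p}|\xi|^p.$$

The importance weights give $\mathbb E_iz_j=\mathbb E\,[U]+\mathbb E\,[W]$, where the brackets denote clipping. Clipping changes each expectation by at most $e$, so the first claim follows from (2). For the second claim,
$$\mathbb E_iz_j^2=\frac{\mathbb E([U]^2)}{w_j(1-s_j)}+\frac{\mathbb E([W]^2)}{w_js_j}\le\frac{B(12\ell_j+6\bar\ell+8e)}{w_js_j}\le\frac{24B(\ell_j+\bar\ell+e)}{x_js_j}.\qquad\square$$

*Proof of Lemma 2:* The logarithmic term in $\psi$ keeps every iterate in the relative interior of the simplex. The optimality condition for $x_{i+1}$ and the three-point identity give
$$\langle z_i,x_i-u\rangle=D(u,x_i)-D(u,x_{i+1})+\langle z_i,x_i-x_{i+1}\rangle-D(x_{i+1},x_i).$$

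We bound the last two terms coordinate by coordinate. Put $x=x_{i,j}$, $z=z_{i,j}$, and
$$\varphi(y):=z(x-y)-\big(\psi(y)-\psi(x)-\psi'(x)(y-x)\big),\qquad y>0.$$
The function $\varphi$ is concave, and $\psi''(y)\ge\psi''(x)/4$ for $0<y\le2x$. By clipping and (3),
$$|z|\le\frac{4B}{x\,s(x)}\le\frac{x\psi''(x)}4 .$$
It follows that $\varphi'(2x)\le0$, so it suffices to maximize $\varphi$ over $(0,2x]$. On this interval,
$$\varphi(y)\le z(x-y)-\frac{\psi''(x)}8(y-x)^2\le\frac{2z^2}{\psi''(x)}=\frac{(x\,s(x)\,z)^2}{24B}.$$
Summing over $j$ and $i$ proves the lemma. □

*Proof of Theorem 3:* Let $\bar s_i:=\sum_jx_{i,j}s_{i,j}$. Since $s(x)\le(\varepsilon/6)(Nx)^{-1/4}$ and $\sum_jx_{i,j}^{3/4}\le N^{1/4}$, we have $\bar s_i\le\varepsilon/6$.

A split run with candidate $j$ and partner $k$ has expected regret at most $\ell_{i,j}+\ell_{i,k}$. A split occurs with probability $\sum_jw_{i,j}s_{i,j}\le\bar s_i/(1-\bar s_i)\le\varepsilon/3$, and the partner is drawn independently from $w_i$. Hence
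$$\mathcal R\le(1+\varepsilon/3)\sum_i\mathbb E\bar\ell_i. \tag{13}$$

Now take expectations in Lemma 2 and apply Lemma 1. The common shift $\kappa\langle w_i,h_i\rangle$ disappears, because the entries of $x_i-u$ sum to zero. The bias contributes at most $4e_i$. We obtain
$$\sum_i\mathbb E\langle x_i-u,\ell_i\rangle\le D(u,x_1)+\sum_i\mathbb E\Big(\sum_jx_{i,j}s_{i,j}\ell_{i,j}+\bar s_i\bar\ell_i+5e_i\Big).$$
By the definition of $w_i$, we have $\sum_jx_{i,j}(1-s_{i,j})\ell_{i,j}=(1-\bar s_i)\bar\ell_i$. Rearranging and using $2\bar s_i\le\varepsilon/3$ yields
$$(1-\varepsilon/3)\sum_i\mathbb E\bar\ell_i\le\sum_i\langle u,\ell_i\rangle+D(u,x_1)+5\sum_ie_i. \tag{14}$$

Let $\gamma:=\min\{1,N/m\}$. Let $u$ put mass $1-\gamma$ on a best candidate and spread the remaining mass uniformly. Then $\sum_i\langle u,\ell_i\rangle\le L_\star+NT$. All entries of $\nabla\Psi(x_1)$ are equal, so
$$D(u,x_1)=\Psi(u)-\Psi(x_1)\le192BN\big(\ln(1/\gamma)+36/\varepsilon^2\big).$$
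Finally, $\sum_ie_i=18mT\bar\nu_p/B^{p-1}$ and $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon\le2$. Substituting in (13) and (14) proves both claims. □

*Proof of Theorem 4:* The upper bound $mT$ is trivial. The Poly-INF policy of Audibert and Bubeck [18] has expected regret $O(\sqrt{Nm})$ over $m$ rounds on $N$ arms with arbitrary rewards in $[0,1]$. Applied to the normalized total rewards of whole runs, it has overhead $O(T\sqrt{Nm})$. The third upper bound is Theorem 3 with $B=T$ and $\bar\nu_p=0$.

For the lower bound, set $\varepsilon':=\max\{\varepsilon,(N/m)^{1/4}\}$, so that $N/\varepsilon'^2=\min\{N/\varepsilon^2,\sqrt{Nm}\}$. The quantity $A^\star$ is nonincreasing in the slack. If $\varepsilon'\le2^{-9}$, apply Theorem 2(b) at $\varepsilon'$. Otherwise $N/\varepsilon'^2\le2^{18}N$, and we apply Theorem 2(a). In both cases,
$$A^\star=\Omega\big(T\min\{m,\sqrt{Nm},N/\varepsilon^2\}\big).$$
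Averaging this bound with Theorem 2(a) completes the proof. □

## Appendix D: Proofs for Theorem 5

*Proof of part (a):* As candidates, take robust MOSS with inputs $(p',\sigma)$ on the following grid. The scale $\sigma$ ranges over the powers of two in $[1,2T]$. The value $1/p'$ ranges over a grid of $[1/2,1/p_0]$ that contains both endpoints and has mesh at most $1/\ln_+T$. This requires $N=O(\ln_+^2T)$ candidates. Run SRT with $\varepsilon=1$ and $B=T$.

If $\nu T^{1-p}\ge1$, then $\nu^{1/p}T^{1/p}\ge T$ and the claim is trivial. Otherwise, the grid contains $(p',\sigma)$ with
$$\nu^{1/p}\le\sigma\le2\nu^{1/p},\qquad0\le1/p'-1/p\le1/\ln_+T.$$
By Jensen's inequality, every reward has $p'$th moment at most $\sigma^{p'}$. Also $(T/K)^{1/p'}\le3(T/K)^{1/p}$. Hence (5) gives
$$L_\star/m\le6\Big(\max_{p'\in[p_0,2]}C_{p'}\Big)\nu^{1/p}K^{1-1/p}T^{1/p}.$$
Since $\bar\nu_p\le4\nu$, the noise term of (4), divided by $m$, is at most
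$$720\,T\,(\nu T^{1-p})\le720\,T\,(\nu T^{1-p})^{1/p}=720\,\nu^{1/p}T^{1/p}.$$
Theorem 3 now gives the claim. □

*Proof of part (b):* Put $n:=T/K$ and $q:=p/(p-1)$. If $8\Gamma>n^{1/q}$, the claim follows from $m\ge1$. Assume otherwise, and set $\theta:=1/(8\Gamma mn^{1/p})$. Then $\theta\le1$ and $1/\theta\le mn\le mT/2$.

Consider the sequence in which arm $1$ always pays $1/2$ and all other arms pay $0$. It belongs to $\mathcal S(p,1)$. The assumed bound implies that some arm $a\ne1$ is pulled at most
$$\frac{2\Gamma mKn^{1/p}}{K-1}\le\frac1{2\theta}$$
times in expectation.

Now change arm $a$ in every task, so that it pays $1/\theta$ with probability $\theta$ and $0$ otherwise. Its mean is $1$, and the new sequence belongs to $\mathcal S(p,\theta^{1-p})$. Couple the two runs until arm $a$ first pays a nonzero reward. With probability at least $1/2$, this never happens. Every other arm now has gap at least $1/2$, so the new regret is at least
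$$\frac12\Big(\frac{mT}2-\frac1{2\theta}\Big)\ge\frac{mT}8 .$$
The assumed bound gives $T/8\le\Gamma\theta^{-1/q}Kn^{1/p}$. Substituting the value of $\theta$ yields $m\ge(8\Gamma)^{-(q+1)}n^{1/q}$. □
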